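\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Exa}[Thm]{Example}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\co}{co}
\def\RR{\mathbb R}
\def\K{\mathcal K}
\def\G{\mathcal G}
\def\bp{\overline\psi}
\def\ep{\varepsilon}

\title{Relaxed convex costs for the coefficients of elliptic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the relaxation under $G$-convergence of the cost $\int_\Omega\psi(a)\,dx$ of a scalar coefficient $0<\alpha\le a\le\beta$, in any dimension $d\ge2$. For every convex Lipschitz $\psi$ we prove that the relaxed density is convex and give a cell formula for its conjugate. When $\psi(1/s)$ is convex too, we give a closed formula for the density, which holds if and only if an explicit function of one variable is convex. It covers $\psi(s)=s^p$ for $p\ge2$ in every dimension, and for $p\ge1$ if $d\le4$. For $d\ge3$, under $C^1$ and strict convexity assumptions, the same condition characterizes the costs for which two-phase mixtures suffice. We also determine the $G$-closure of the coefficients with prescribed mean and variance.
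\end{abstract}

\maketitle

\section{Introduction}

When the coefficient of an elliptic equation is a control variable, minimizing sequences may oscillate and converge to an anisotropic matrix. To write the limit problem one must know what this matrix costs. We study this question for nonlinear costs.

Throughout, $\Omega\subset\RR^d$ is open and bounded, $d\ge2$, and $0<\alpha<\beta$ are fixed. The eigenvalues of a symmetric matrix are written $\lambda_1\le\lambda_2\le\dots$, and $\psi[r,s]=(\psi(s)-\psi(r))/(s-r)$.

\subsection{Position of the problem}
The model problem is
\begin{equation}\label{pb}
\inf_{\alpha\le a\le\beta}\Big\{\int_\Omega\big(j(x,u)+\psi(a)\big)dx\ :\ -\dive(a\nabla u)=f,\ u\in H^1_0(\Omega)\Big\},
\end{equation}
possibly with several state equations. Its relaxed form involves the functional
$$\Psi(A)=\inf\Big\{\liminf_n\int_\Omega\psi(a_n)\,dx\ :\ \alpha\le a_n\le\beta,\ a_nI\ G\text{-converges to }A\Big\}.$$
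Cabib and Dal Maso \cite{CDM} obtained an integral representation $\Psi(A)=\int_\Omega\bp(A)\,dx$ for functionals of this kind. Linear costs are treated in \cite{Cab}, \cite{CDM}: for $\psi(s)=s$ the density is $\lambda_d$. Buttazzo, Casado-D\'iaz and Maestre point out in \cite[Section 3]{BCM} and \cite[Remark 2.5]{BCM2} that an explicit expression for general $\psi$ is missing.

Our main result (Theorem \ref{main}) is the following. For $A>\alpha I$ put
\begin{equation}\label{m}
m(A)=\lambda_{\max}+\alpha\sum_i\frac{\lambda_{\max}-\lambda_i}{\lambda_i-\alpha}.
\end{equation}
The density $\bp$ is finite exactly on $\G=\{\alpha I\}\cup\{A>\alpha I: m(A)\le\beta\}$. Assume that
\begin{equation}\label{H}
\psi\text{ is Lipschitz on }[\alpha,\beta],\text{ and both }\psi(s)\text{ and }\psi(1/s)\text{ are convex.}
\end{equation}
This holds for every convex nondecreasing Lipschitz cost. Then the formula
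\begin{equation}\label{formula}
\bp(A)=\psi(\alpha)+(\lambda_d-\alpha)\,\frac{\psi(m(A))-\psi(\alpha)}{m(A)-\alpha}\qquad\text{for all }A\in\G\setminus\{\alpha I\}
\end{equation}
is valid if and only if the function
\begin{equation}\label{R}
R(s)=\big(s+(d-2)\alpha\big)\,\psi[\alpha,s]
\end{equation}
is convex. In particular, in every dimension the relaxed density of $\int_\Omega a^2dx$ is
\begin{equation}\label{quad}
\lambda_d^2+\alpha(\lambda_d-\alpha)\sum_{i=1}^{d-1}\frac{\lambda_d-\lambda_i}{\lambda_i-\alpha}.
\end{equation}
The value \eqref{formula} is the cost of a mixture of the materials $\alpha$ and $m(A)$. In Section \ref{sfail} we show that, for $d\ge3$, $\psi\in C^1$ and strict convexity in \eqref{H}, two materials cannot suffice when $R$ is not convex.

The proof rests on properties of arbitrary convex costs, established in Section \ref{sconv}. These also give $\bp$ in the plane for every $\psi$ satisfying \eqref{H}. In Section \ref{svar} we characterize the $G$-limits with prescribed mean and variance. The two-phase theorem of Murat and Tartar \cite{MT}, \cite{Tar} and Lurie and Cherkaev \cite{LC} is the case of maximal variance. Section \ref{scontrol} returns to \eqref{pb}.

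We do not obtain a closed formula for every $\psi$. If $d\ge3$, \eqref{H} holds and $R$ is not convex, we only have a cell formula and explicit two-sided bounds. Remark \ref{hard} describes the difficulty.

Several tools are classical. The trace bounds are the multiphase anisotropic form of those of Hashin and Shtrikman \cite{HS}; see \cite{MK} and \cite[Chapter 6]{JKO}. Mixing two-phase composites with a common effective matrix is an idea of Milton \cite{Mil}. The pointwise elimination of the coefficient follows Kohn and Strang \cite{KS}. Our extremal two-point measures are the principal representations of the theory of moments \cite{KSt}.

\section{The attainable pairs}

We collect here the homogenization tools, in an arbitrary dimension $k\ge1$. Let $Y=(0,1)^k$, and let $\langle\cdot\rangle$ be the average on $Y$. A \emph{law} is a probability measure $\theta$ on $[\alpha,\beta]$. Its arithmetic and harmonic means are denoted by $\mu_\theta$ and $\nu_\theta$. A measurable $a:Y\to[\alpha,\beta]$ has a law $\theta_a$ and a homogenized matrix $a^\#$, given by
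$$a^\#\xi\cdot\xi=\min_{\varphi\in H^1_{\rm per}(Y)}\langle a|\xi+\nabla\varphi|^2\rangle.$$
Let $\K_k$ be the closure of the set of pairs $(\theta_a,a^\#)$. It is compact, and
\begin{equation}\label{wiener}
\nu_\theta I\le A\le\mu_\theta I\qquad\text{for }(\theta,A)\in\K_k.
\end{equation}

We use the following standard facts (see \cite{All}, \cite{JKO}). On symmetric matrices between $\alpha I$ and $\beta I$, $G$-convergence is metrizable, compact and local, and it is implied by convergence in measure. For periodic $a$, the sequence $a(nx)$ $G$-converges to $a^\#$. If $a_n$ $G$-converges in $Y$ to a constant $A$, then $a_n^\#\to A$. Finally, by Meyers' estimate, $a\mapsto a^\#$ is uniformly continuous for the $L^1$ norm.

The next statement is a version of known localization results \cite{CDM}, \cite{Rai}.

\begin{Thm}\label{local}
Let $\psi(x,s)$ be a Carath\'eodory function with $\max_s|\psi(\cdot,s)|\in L^1(\Omega)$. Then $\Psi(A)=\int_\Omega\bp(x,A(x))\,dx$, where, with $\min\emptyset=+\infty$,
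\begin{equation}\label{dens}
\bp(x,A)=\min\Big\{\int\psi(x,s)\,d\theta(s)\ :\ (\theta,A)\in\K_d\Big\}.
\end{equation}
\end{Thm}

\begin{proof}
Call a measurable map $x\mapsto(\theta_x,A(x))$ attainable if it consists of the Young measure and the $G$-limit of one sequence $a_n$. By metrizability, attainable maps form a closed set. We claim that they are the maps with values in $\K_d$ a.e.

Constants in $\K_d$ are attainable by periodic homogenization. By locality, so are the $\K_d$-valued maps which are constant on the cubes of a grid. Their a.e.\ limits give all measurable $\K_d$-valued maps.

Conversely, blow up an attainable map at a point $x_0$ of approximate continuity. It follows that the constant $(\theta_{x_0},A(x_0))$ is attained in $Y$ by some sequence $a_n$. Then $(\theta_{a_n},a_n^\#)$ converges to this constant, which is therefore in $\K_d$.

The claim gives $\Psi(A)\ge\int_\Omega\bp(x,A)\,dx$. A measurable selection of minimizers in \eqref{dens} gives the opposite inequality.
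\end{proof}

Since $x$ is only a parameter, we drop it. A minimizer in \eqref{dens} is called an \emph{optimal law} for $A$.

By the claim just proved, $\K_k$ is invariant under orthogonal changes of variables and under lamination. Thus, if $(\theta_j,B_j)\in\K_k$ are layered in the direction $e_1$ with proportions $t_j$, we get a pair $(\sum t_j\theta_j,B)\in\K_k$ with $B\le\sum t_jB_j$. If all $B_j$ are diagonal, so is $B$, and
\begin{equation}\label{lam}
\Lambda(B)=\sum_j t_j\Lambda(B_j),\qquad\text{where }\Lambda(B)=(-1/B_{11},B_{22},\dots,B_{kk}).
\end{equation}
In particular, the laws paired with a given matrix form a convex set, and
$$\K_k^+=\{(\theta,A)\ :\ (\theta,B)\in\K_k\text{ for some }B\le A\}$$
is closed and convex.

\begin{Lem}\label{slice}
Let $1\le k\le d$.
\begin{enumerate}
\item[(a)] If $(\theta,C)\in\K_k$, then $(\theta,C\oplus\mu_\theta I_{d-k})\in\K_d$.
\item[(b)] If $(\theta,A)\in\K_d^+$, there is a diagonal $C$ with $(\theta,C)\in\K_k$ and $C_{ii}\le A_{ii}$ for $i\le k$.
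\end{enumerate}
\end{Lem}

\begin{proof}
For (a), use coefficients independent of the last $d-k$ variables.

For (b), write $a_z(y)=a(y,z)$ with $y\in(0,1)^k$. Dropping the derivatives in $z$ in the cell problem shows that the upper left $k\times k$ block of $a^\#$ is at least $\int a_z^\#dz$. Also $\theta_a=\int\theta_{a_z}dz$. Since $\K_k^+$ is closed and convex, there is $C_0$ below the upper left block of $A$ with $(\theta,C_0)\in\K_k$.

Let $S_i$ be the reflection of the $i$-th coordinate. Define $C_i$ by layering $C_{i-1}$ and $S_iC_{i-1}S_i$ in equal proportions. This preserves the law and does not increase the diagonal entries. By symmetry and induction, $C_i$ commutes with $S_1,\dots,S_i$. Hence $C=C_k$ is diagonal.
\end{proof}

For $\gamma>0$ and a symmetric $k\times k$ matrix $C$ with eigenvalues $\lambda_i\ne\gamma$, set
$$\omega_\gamma(s)=\frac{s-\gamma}{s+(k-1)\gamma},\qquad\tau_\gamma(C)=1+\gamma\tr(C-\gamma I)^{-1},$$
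\begin{equation}\label{mg}
m_\gamma(C,\mu)=\mu+\gamma\sum_{i=1}^k\frac{\mu-\lambda_i}{\lambda_i-\gamma}=(\mu-\gamma)\tau_\gamma(C)-(k-1)\gamma.
\end{equation}
Thus $m(C)=m_\alpha(C,\lambda_{\max})$. We recall the trace bounds, with a proof.

\begin{Lem}\label{trace}
Let $(\theta,C)\in\K_k$ and $\gamma\in[\alpha,\beta]$. Assume that $\theta\ne\delta_\gamma$ is supported either in $[\gamma,\beta]$ or in $[\alpha,\gamma]$. Then
$$\tau_\gamma(C)\int\omega_\gamma\,d\theta\le1.$$
In the first case it is enough that $(\theta,C)\in\K_k^+$.
\end{Lem}

\begin{proof}
By \eqref{wiener}, $C-\gamma I$ is positive definite in the first case and negative definite in the second. By $L^1$ continuity, we may truncate at $\gamma$ the coefficients $a$ which approximate the pair.

Let $E$ be symmetric with $\tr E=1$. For a periodic vector field $\varphi$ put $F=E+D\varphi$ and $T=\tr F$. Then $|F|^2\ge T^2/k$. By Fourier series,
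$$\langle|F|^2\rangle\ge|E|^2-1+\langle T^2\rangle,$$
with equality when $\varphi$ is a gradient. Writing $a=\gamma+(a-\gamma)$, we get for $a\ge\gamma$
$$\langle a|F|^2\rangle\ge\gamma(|E|^2-1)+\tfrac1k\big\langle(a+(k-1)\gamma)T^2\big\rangle.$$
For $a\le\gamma$ the reverse inequality holds when $\varphi$ is a gradient, and gradients produce every $T\in L^2$ with $\langle T\rangle=1$. The minimum of the last term over these $T$ is $\gamma/(1-\langle\omega_\gamma(a)\rangle)$.

Put $w=\int\omega_\gamma d\theta<1$. Passing to the limit, we obtain
$$\tr\big(E(C-\gamma I)E\big)\ge\frac{\gamma w}{1-w}>0\qquad\text{or}\qquad\tr\big(E(C-\gamma I)E\big)\le\frac{\gamma w}{1-w}<0$$
in the two cases respectively. The choice of $E$ proportional to $(C-\gamma I)^{-1}$ gives $\tau_\gamma(C)w\le1$ in both. The last assertion holds because $\tau_\gamma$ is decreasing on $\{C>\gamma I\}$.
\end{proof}

We also need the formula for sequential laminates (\cite{Tar}, \cite[Section 2.2]{All}). Let $(\theta,sI)\in\K_k$, $\gamma\in[\alpha,\beta]\setminus\{s\}$, $0<t<1$, and $n_i\ge0$ with $\sum n_i=1$. Successive laminations with the material $\gamma$ give $(t\theta+(1-t)\delta_\gamma,\diag(\lambda_i))\in\K_k$, where
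\begin{equation}\label{seq}
\frac t{\lambda_i-\gamma}=\frac1{s-\gamma}+\frac{(1-t)n_i}\gamma.
\end{equation}

\begin{Lem}\label{two}
Let $\alpha I<C\le\mu I$ and $\mu<\beta$.
\begin{enumerate}
\item[(a)] If $\gamma\in\{\alpha,\beta\}$ and $s=m_\gamma(C,\mu)\in[\alpha,\beta]$, then the law on $\{\gamma,s\}$ with mean $\mu$ is paired with $C$ in $\K_k$.
\item[(b)] If $m_\alpha(C,\mu)\le\beta$ and $m_\beta(C,\mu)\le\alpha$, the same holds for the law on $\{\alpha,\beta\}$ with mean $\mu$.
\end{enumerate}
\end{Lem}

\begin{proof}
In (a), if $s=\mu$ then $C=\mu I$ and there is nothing to prove. Otherwise apply \eqref{seq} with $\theta=\delta_s$ and
$$t=\frac{\mu-\gamma}{s-\gamma},\qquad n_i=\frac\gamma{s-\mu}\,\frac{\mu-\lambda_i}{\lambda_i-\gamma}.$$

Part (b) is the attainability statement in the theorem of Murat and Tartar \cite[Theorem 2.2.13]{All}. Indeed, with $\nu=\alpha\beta/(\alpha+\beta-\mu)$, its two assumptions read
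$$\sum_i\frac1{|\lambda_i-\gamma|}\le\frac1{|\nu-\gamma|}+\frac{k-1}{|\mu-\gamma|},\qquad\gamma=\alpha,\beta.$$
The first of these and $C\le\mu I$ imply $C\ge\nu I$.
\end{proof}

\begin{Rem}\label{dom}
By \eqref{wiener}, $\alpha I$ is paired only with $\delta_\alpha$, and conversely. The same holds for $\beta I$ and $\delta_\beta$. Every other pair in $\K_d$ satisfies $\alpha I<A\le\mu_\theta I<\beta I$. For such a pair, Lemma \ref{trace} and $\omega_\alpha(s)\ge(s-\alpha)/(\beta+(d-1)\alpha)$ give
$$m(A)\le m_\alpha(A,\mu_\theta)\le\beta.$$
Together with Lemma \ref{two}(a), this shows that the domain of $\bp$ is $\G$.
\end{Rem}

\section{The general convex cost}\label{sconv}

In this section $\psi$ is convex and Lipschitz, and $\psi^*(r)=\max_{\alpha\le s\le\beta}(rs-\psi(s))$. The next lemma will let us replace the constraint in \eqref{dens} by a convex one.

\begin{Lem}\label{fill}
Let $(\theta,A)\in\K_d^+$ with $A\le\mu I$, where $\mu=\mu_\theta$. Then there is $t\in[0,1]$ such that $((1-t)\theta+t\delta_\mu,A)\in\K_d$.
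\end{Lem}

\begin{proof}
We may take $A$ diagonal. For each nonempty $J\subset\{1,\dots,d\}$, Lemma \ref{slice} gives a diagonal $B_J$ with $(\theta,B_J)\in\K_d$ and
$$(B_J)_{ii}\le A_{ii}\ \text{ for }i\in J,\qquad(B_J)_{ii}=\mu\ge A_{ii}\ \text{ for }i\notin J.$$
For $J=\emptyset$ take $B_J=\mu I$, paired with $\delta_\mu$.

Given $\xi\in\RR^d$, the set $J=\{i:\xi_i>0\}$ satisfies $\xi\cdot(\Lambda(B_J)-\Lambda(A))\le0$. So no hyperplane strictly separates $\Lambda(A)$ from the points $\Lambda(B_J)$, and $\Lambda(A)$ is a convex combination of them. We conclude by \eqref{lam}.
\end{proof}

\begin{Thm}\label{convex}
The density $\bp$ is convex and lower semicontinuous, and
\begin{equation}\label{cvx}
\bp(A)=\min\Big\{\int\psi\,d\theta\ :\ (\theta,A)\in\K_d^+,\ A\le\mu_\theta I\Big\}.
\end{equation}
Let $M$ be symmetric, let $\kappa$ be the sum of its positive eigenvalues, and let $-r_1^2,\dots,-r_k^2$ be its negative eigenvalues. With $F=\diag(r_1,\dots,r_k)$ and $Y=(0,1)^k$,
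\begin{equation}\label{conj}
\bp^{\,*}(M)=\sup_{\varphi\in H^1_{\rm per}(Y;\RR^k)}\int_Y\psi^*\big(\kappa-|F+D\varphi|^2\big)\,dy.
\end{equation}
For $k=0$ this means $\psi^*(\kappa)$. For $k=1$ it is the value at $r_1$ of the concave envelope of $r\mapsto\psi^*(\kappa-r^2)$.
\end{Thm}

\begin{proof}
By \eqref{wiener}, every law admissible in \eqref{dens} is admissible in \eqref{cvx}. Conversely, Lemma \ref{fill} turns a law admissible in \eqref{cvx} into one admissible in \eqref{dens}. By Jensen's inequality its cost does not increase. This proves \eqref{cvx}. The constraints there define a compact convex set of pairs $(\theta,A)$, so $\bp$ is convex and lower semicontinuous.

The number $\bp^{\,*}(M)$ is the maximum of $M:A-\int\psi\,d\theta$ on $\K_d$. If $k=0$, this expression is at most $\kappa\mu_\theta-\psi(\mu_\theta)$, with equality for Dirac masses.

If $k\ge1$, take $M$ diagonal with the negative entries first. By Lemma \ref{slice} and \eqref{wiener}, we may restrict to the matrices $A=C\oplus\mu_\theta I$ with $(\theta,C)\in\K_k$. For these, $M:A=\kappa\mu_\theta-\tr(FCF)$. The definition of $\K_k$ now gives
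$$\bp^{\,*}(M)=\sup_a\sup_\varphi\big\langle a(\kappa-|F+D\varphi|^2)-\psi(a)\big\rangle.$$
Maximizing pointwise in $a$ yields \eqref{conj}. For $k=1$, $F+\varphi'$ is an arbitrary $L^2$ function with mean $r_1$, which gives the concave envelope.
\end{proof}

Under \eqref{H} one space dimension can be removed. We write $A'=\diag(\lambda_1,\dots,\lambda_{d-1})$.

\begin{Thm}\label{reduce}
If \eqref{H} holds, then for every $A\in\G$
\begin{equation}\label{red}
\bp(A)=\min\Big\{\int\psi\,d\theta\ :\ \mu_\theta=\lambda_d,\ (\theta,A')\in\K_{d-1}^+\Big\}.
\end{equation}
If $\psi(1/s)$ is strictly convex, every optimal law for $A$ is admissible in \eqref{red}.
\end{Thm}

\begin{proof}
Take $A=A'\oplus\lambda_d$. A law admissible in \eqref{red} is admissible in \eqref{cvx} by Lemma \ref{slice}(a).

Conversely, let $\theta$ be optimal for $A$, and let $\nu=\nu_\theta$. Then $\nu\le\lambda_1\le\lambda_d\le\mu_\theta$, so $(\delta_\nu,A)\in\K_d^+$. Convexity of $\psi(1/s)$ gives $\psi(\nu)\le\int\psi\,d\theta$. Some convex combination of $\theta$ and $\delta_\nu$ has mean $\lambda_d$. It costs no more than $\theta$, and it is admissible in \eqref{red} by Lemma \ref{slice}(b).

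If $\mu_\theta>\lambda_d$, then $\theta$ is not a Dirac mass and $\delta_\nu$ has positive weight in this combination. Under strict convexity the cost would decrease, which is impossible.
\end{proof}

\begin{Exa}
Let $d=2$. The set $\K_1$ consists of the pairs $(\theta,\nu_\theta)$, so the last constraint in \eqref{red} is $\nu_\theta\le\lambda_1$. Mixing $\theta$ with $\delta_{\lambda_2}$ turns it into an equality without raising the cost. Hence, for every $\psi$ satisfying \eqref{H},
\begin{equation}\label{plane}
\bp(A)=\min\Big\{\int\psi\,d\theta\ :\ \int s\,d\theta=\lambda_2,\ \int\frac{d\theta}s=\frac1{\lambda_1}\Big\}.
\end{equation}
The extreme points of this set of laws have at most three atoms. So a simple laminate of at most three materials is optimal.
\end{Exa}

\section{The explicit formula}

Under \eqref{H}, the function $R$ in \eqref{R} extends continuously to $[\alpha,\beta]$. We denote by $\co_LR$ the convex envelope of its restriction to an interval $L$.

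\begin{Thm}\label{main}
Assume \eqref{H}. Let $A\in\G\setminus\{\alpha I\}$, $m=m(A)$ and $w=(\lambda_d-\alpha)/(m+(d-2)\alpha)$. Then
\begin{equation}\label{sand}
w\,\co_{[\alpha,\beta]}R\,(m)\ \le\ \bp(A)-\psi(\alpha)\ \le\ w\,\co_{[m(A'),\beta]}R\,(m).
\end{equation}
Formula \eqref{formula} holds if and only if $R$ is convex. In that case the law on $\{\alpha,m\}$ with mean $\lambda_d$ is optimal for $A$. It is the only optimal law if $\psi(s)$, $\psi(1/s)$ and $R$ are strictly convex.
\end{Thm}

\begin{proof}
The case $A=\beta I$ is trivial, so let $\mu=\lambda_d<\beta$. We work in dimension $k=d-1$, with $c=(k-1)\alpha$ and $\omega(s)=(s-\alpha)/(s+c)$. The term $i=d$ in \eqref{m} vanishes, so $m=m_\alpha(A',\mu)$. By \eqref{mg}, $w=1/\tau_\alpha(A')$ and $m(A')\le m$. We shall use the identities
\begin{equation}\label{id}
s-\alpha=(s+c)\,\omega(s),\qquad\psi(s)-\psi(\alpha)=R(s)\,\omega(s).
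\end{equation}

\emph{Lower bound.} Let $\theta$ be admissible in \eqref{red}. Lemma \ref{trace} gives $\int\omega\,d\theta\le w$. On the other hand $\omega(\mu)\ge w$, because $m\ge\mu$. Therefore some convex combination $\theta'$ of $\theta$ and $\delta_\mu$ satisfies $\int\omega\,d\theta'=w$. It has mean $\mu$ and costs no more than $\theta$.

By \eqref{id}, the probability measure $\hat\theta=\omega\theta'/w$ has mean $(\mu-\alpha)/w-c=m$, and
$$\int\psi\,d\theta'-\psi(\alpha)=w\int R\,d\hat\theta\ge w\,\co_{[\alpha,\beta]}R\,(m).$$

\emph{Upper bound.} For $s\in[m(A'),\beta]$ put $\mu_s=\alpha+w(s+c)$. Then $m_\alpha(A',\mu_s)=s$ and $\lambda_{d-1}\le\mu_s<\beta$. By Lemma \ref{two}(a), the law $\theta_s$ on $\{\alpha,s\}$ with mean $\mu_s$ is paired with $A'$. Its cost is $\psi(\alpha)+wR(s)$.

Suppose $m=ts_1+(1-t)s_2$ with $t\in[0,1]$ and $s_1,s_2\in[m(A'),\beta]$. Since $\mu_s$ is affine in $s$, the law $t\theta_{s_1}+(1-t)\theta_{s_2}$ has mean $\mu$, and so it is admissible in \eqref{red}. Minimizing over these decompositions completes the proof of \eqref{sand}.

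\emph{Sufficiency and uniqueness.} If $R$ is convex, both sides of \eqref{sand} equal
$$wR(m)=(\lambda_d-\alpha)\psi[\alpha,m].$$
This is \eqref{formula}. The law $\theta_m$ has this cost, and it is paired with $A$ by Lemma \ref{slice}(a).

Under the strict assumptions, any optimal law $\theta$ is admissible in \eqref{red}. Equality in the lower bound forces $\theta'=\theta$ and $\hat\theta=\delta_m$. Hence $\theta=\theta_m$.

\emph{Necessity.} If $R$ is not convex, by continuity there are $\alpha<\lambda<m<\beta$ with $\co_{[\lambda,\beta]}R\,(m)<R(m)$. Define $\mu>\lambda$ by $m_\alpha(\lambda I_k,\mu)=m$, and let
\begin{equation}\label{bad}
A=\diag(\lambda,\dots,\lambda,\mu).
\end{equation}
Then $m(A)=m$ and $m(A')=\lambda$. So $A\in\G$, and \eqref{sand} gives
\begin{equation}\label{gap}
\bp(A)<\psi(\alpha)+(\mu-\alpha)\psi[\alpha,m].
\end{equation}
Thus \eqref{formula} fails.
\end{proof}

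\begin{Exa}\label{powers}
For $\psi\in C^3$ put $G(s)=(s+(d-2)\alpha)(\psi(s)-\psi(\alpha))$. Then $R(s)=G[\alpha,s]$, and
$$R''(s)=\int_0^1t^2G'''\big(\alpha+t(s-\alpha)\big)\,dt,\qquad G'''=3\psi''+\big(s+(d-2)\alpha\big)\psi'''.$$
So \eqref{formula} holds in every dimension when $\psi',\psi'',\psi'''\ge0$. For $\psi(s)=s^2$ it becomes \eqref{quad}.

For $\psi(s)=s^p$ with $p>1$, the sign of $G'''$ is that of the increasing function $(p+1)s+(p-2)(d-2)\alpha$. Hence $R$ is convex exactly when $G'''(\alpha)\ge0$. In other words, \eqref{formula} holds if and only if
$$p\ge2-\frac3{d-1}.$$
This is no restriction for $d\le4$.
\end{Exa}

\begin{Exa}
We also have $R(s)=\psi(s)-\psi(\alpha)+(d-1)\alpha\,\psi[\alpha,s]$. So $R$ is convex whenever
$$(d-1)\,\alpha\max|\psi'''|\le3\min\psi''.$$
Therefore \eqref{formula} applies to every nondecreasing $\psi\in C^3([0,\beta])$ with $\psi''>0$, provided $\alpha$ is small enough.
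\end{Exa}

\section{Nonexistence of an optimal two-phase mixture}\label{sfail}

When \eqref{formula} fails, one could hope to repair it by choosing another pair of materials. The next result excludes this for $d\ge3$ and regular costs.

\begin{Thm}\label{fail}
Let $d\ge3$ and $\psi\in C^1([\alpha,\beta])$, with $\psi(s)$ and $\psi(1/s)$ strictly convex. Then every $A\in\G$ has an optimal law with at most two atoms if and only if $R$ is convex.
\end{Thm}

\begin{proof}
One implication is in Theorem \ref{main}. For the other, assume that $R$ is not convex, take $A$ as in \eqref{bad}, and put $k=d-1\ge2$. Since $A$ is not scalar, it is not paired with a Dirac mass. Suppose that
$$\theta=(1-t)\delta_{s_1}+t\delta_{s_2},\qquad s_1<s_2,\quad0<t<1,$$
is optimal. By Theorem \ref{reduce}, $\mu_\theta=\mu$ and $(\theta,\lambda I)\in\K_k^+$.

If $s_1=\alpha$, Lemma \ref{trace} and \eqref{mg} give $s_2\ge m$. The cost of $\theta$ is then at least $\psi(\alpha)+(\mu-\alpha)\psi[\alpha,m]$, which contradicts \eqref{gap}.

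Let now $s_1>\alpha$. We shall lower the cost by splitting the material $s_1$ into two coatings. For $s<y$ and $0<r<1$ define $H=H(s,y,r)$ by $\omega_s(H)=r\,\omega_s(y)$. By \eqref{seq} with $n_i=1/k$, this is the conductivity of a core $yI$, in proportion $r$, coated with the material $s$. Writing $\eta=\omega_s(H)$, a direct computation gives
\begin{equation}\label{der}
H=s\,\frac{1+(k-1)\eta}{1-\eta},\qquad\frac{\partial_sH}{1-r}=\frac{1+(k-1)\eta^2/r}{(1-\eta)^2}.
\end{equation}
Lemma \ref{trace} with $\gamma=s_1$ shows that $H(s_1,s_2,t)\le\lambda$.

Fix $r\in(t,1)$, put $v_1=r-t$ and $v_2=1-r$, and let
$$h(\sigma_1,\sigma_2)=H\big(\sigma_2,H(\sigma_1,s_2,t/r),r\big).$$
For $\sigma_1,\sigma_2$ near $s_1$, the matrix $hI$ is paired in $\K_k$ with $t\delta_{s_2}+v_1\delta_{\sigma_1}+v_2\delta_{\sigma_2}$. Moreover $h(s,s)=H(s,s_2,t)$. At the point $(s_1,s_1)$ we can thus apply \eqref{der} twice, with the same $\eta>0$:
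$$\frac{\partial_2h}{v_2}=\frac{1+(k-1)\eta^2/r}{(1-\eta)^2}<\frac{1+(k-1)\eta^2/t}{(1-\eta)^2}=\frac{\partial_1h+\partial_2h}{v_1+v_2}.$$
Hence $\partial_2h/v_2<\partial_1h/v_1$.

Choose $\sigma_1=s_1-\ep/v_1$ and $\sigma_2=s_1+\ep/v_2$, and call $\theta_\ep$ the resulting law. There is $b>0$ such that, for small $\ep>0$,
$$\mu_{\theta_\ep}=\mu,\qquad h(\sigma_1,\sigma_2)\le\lambda-b\ep,\qquad\int\psi\,d\theta_\ep=\int\psi\,d\theta+o(\ep).$$
With $\rho=b\ep/\mu$, the law $(1-\rho)\theta_\ep+\rho\delta_\mu$ is therefore admissible in \eqref{red}. Its cost is
$$\int\psi\,d\theta-\rho\Big(\int\psi\,d\theta-\psi(\mu)\Big)+o(\ep).$$
By strict convexity this is smaller than $\bp(A)$ for small $\ep$, a contradiction.
\end{proof}

\begin{Exa}
The cost $\psi(s)=1/(2s^2)$ is used in \cite{BCM} for the energy problem. On $[\alpha,\beta]$ it satisfies \eqref{H}. For $d=2$, the substitution $s\mapsto1/s$ in \eqref{plane} reduces it to the quadratic cost. From \eqref{quad} we get, for $A\in\G\setminus\{\beta I\}$,
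$$\bp(A)=\frac1{2\lambda_1^2}\Big(1+\frac{(\beta-\lambda_1)(\lambda_2-\lambda_1)}{\beta(\beta-\lambda_2)}\Big),$$
and two materials suffice. For $d\ge3$ they do not, because
$$R(s)=-\frac{(s+\alpha)(s+(d-2)\alpha)}{2\alpha^2s^2}$$
is strictly concave.
\end{Exa}

\begin{Rem}\label{hard}
Consider any multiwell energy $W(F)=\min_j(s_j|F|^2+c_j)$ with $\alpha=s_1<\dots<s_n=\beta$. It can be written as $-\psi^*(\kappa-|F|^2)$, with $\kappa>0$ and $\psi$ convex, increasing and piecewise affine. By \eqref{conj}, a formula for $\bp$ for all such $\psi$ would give the quasiconvex envelopes of all these energies in dimension $d-1$. This is the problem of optimal lower bounds for multiphase composites, which we do not solve here. Results for three phases, one of them an ideal conductor, can be found in \cite{CZ}, \cite{CG}.
\end{Rem}

\section{The $G$-closure with prescribed mean and variance}\label{svar}

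We now prescribe the mean of the coefficient as well, and no longer assume \eqref{H}. For $\gamma\in\{\alpha,\beta\}$ put
$$R_\gamma(s)=\big(s+(d-1)\gamma\big)\psi[\gamma,s].$$
As in Example \ref{powers}, both functions are convex when $\psi'',\psi'''\ge0$.

\begin{Thm}\label{range}
Let $\psi$ be convex and Lipschitz, and let $\alpha<\mu<\beta$. A matrix $A$ is paired in $\K_d$ with some law of mean $\mu$ if and only if $\alpha I<A\le\mu I$ and $m_\alpha(A,\mu)\le\beta$. In that case the costs $\int\psi\,d\theta$ of these laws fill a compact interval. Set
$$s_\gamma=\max\{m_\gamma(A,\mu),\alpha\},\qquad z_\gamma=\psi(\gamma)+(\mu-\gamma)\psi[\gamma,s_\gamma].$$
The left endpoint of the interval is $z_\alpha$ if $R_\alpha$ is convex. The right endpoint is $z_\beta$ if $R_\beta$ is convex.
\end{Thm}

\begin{proof}
The first assertion follows from Remark \ref{dom} and Lemma \ref{two}(a). The laws in question form a compact convex set, so their costs fill a compact interval. By Lemma \ref{two}, this interval contains $z_\alpha$ and $z_\beta$.

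Let $\theta$ be one of these laws. With $k=d$, put $w=\int\omega_\gamma d\theta$ and $\hat\theta=\omega_\gamma\theta/w$. This is a probability measure, and its mean $\hat s$ satisfies
$$w\big(\hat s+(d-1)\gamma\big)=\mu-\gamma.$$
Multiplying the inequality of Lemma \ref{trace} by $(\mu-\gamma)/w>0$ gives $m_\gamma(A,\mu)\le\hat s$. Hence $s_\gamma\le\hat s$. If $R_\gamma$ is convex, then
$$\frac{\int\psi\,d\theta-\psi(\gamma)}{\mu-\gamma}=\frac{\int R_\gamma\,d\hat\theta}{\hat s+(d-1)\gamma}\ge\psi[\gamma,\hat s]\ge\psi[\gamma,s_\gamma].$$
For $\gamma=\alpha$ this says $\int\psi\,d\theta\ge z_\alpha$. For $\gamma=\beta$ it says $\int\psi\,d\theta\le z_\beta$.
\end{proof}

\begin{Thm}\label{var}
Let $\alpha<\mu<\beta$ and $0\le\sigma^2\le(\mu-\alpha)(\beta-\mu)$, and let $A$ be a constant symmetric matrix. The following are equivalent.
\begin{enumerate}
\item[(i)] There are coefficients $\alpha\le a_n\le\beta$ which $G$-converge to $A$, with $a_n\rightharpoonup\mu$ and $(a_n-\mu)^2\rightharpoonup\sigma^2$ weakly$^*$.
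\item[(ii)] One has $\alpha I<A\le\mu I$ and
\begin{equation}\label{vb}
\alpha(\mu-\alpha)\sum_{i=1}^d\frac{\mu-\lambda_i}{\lambda_i-\alpha}\ \le\ \sigma^2\ \le\ \beta(\beta-\mu)\sum_{i=1}^d\frac{\mu-\lambda_i}{\beta-\lambda_i}.
\end{equation}
\end{enumerate}
\end{Thm}

\begin{proof}
By the proof of Theorem \ref{local}, (i) means that $A$ is paired with a law of mean $\mu$ and variance $\sigma^2$. Apply Theorem \ref{range} to $\psi(s)=s^2$, for which $z_\gamma-\mu^2=(\mu-\gamma)(s_\gamma-\mu)$. For $\gamma=\alpha$ this is the left side of \eqref{vb}. For $\gamma=\beta$ it is the smaller of the right side and $(\mu-\alpha)(\beta-\mu)$. Finally, the condition $m_\alpha(A,\mu)\le\beta$ follows from \eqref{vb} and the assumed bound on $\sigma^2$.
\end{proof}

\begin{Exa}
Let $\psi$ be convex and Lipschitz, with $R_\alpha$ convex. Minimize $z_\alpha$ over $\mu$, using $s=m_\alpha(A,\mu)$ as the variable. For $A\in\G\setminus\{\alpha I\}$ we obtain
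$$\bp(A)=\psi(\alpha)+\frac{\min\{R_\alpha(s)\ :\ m(A)\le s\le\beta\}}{1+\alpha\tr(A-\alpha I)^{-1}}.$$
This covers, in every dimension, the Tikhonov costs $(s-s_0)^2$ and the decreasing cost $\beta-s$.
\end{Exa}

\section{The optimal control problem}\label{scontrol}

Consider \eqref{pb} with sources $f_1,\dots,f_N\in H^{-1}(\Omega)$ and states $u=(u_1,\dots,u_N)$. Let $j$ be a Carath\'eodory function, of class $C^1$ in $u$, with $j(\cdot,0)\in L^1(\Omega)$ and $|\partial_uj(x,u)|\le g(x)+C|u|$ for some $g\in L^2(\Omega)$.

\begin{Thm}
Let $\psi$ be convex and Lipschitz. The problem
\begin{equation}\label{relaxed}
\min_{A(x)\in\G}\Big\{\int_\Omega\big(j(x,u)+\bp(A)\big)dx\ :\ -\dive(A\nabla u_l)=f_l,\ u_l\in H^1_0(\Omega)\Big\}
\end{equation}
has a solution, and its value is the infimum in \eqref{pb}. For a solution $A$, let $p_l\in H^1_0(\Omega)$ solve $-\dive(A\nabla p_l)=\partial_{u_l}j(x,u)$, and let $M$ be the symmetric part of $\sum_l\nabla u_l\otimes\nabla p_l$. Then
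\begin{equation}\label{opt}
M:A=\bp(A)+\bp^{\,*}(M)\qquad\text{a.e. in }\Omega.
\end{equation}
If moreover $\psi(s)-\varrho s^2/2$ is convex for some $\varrho>0$, then $A$ is a scalar matrix $aI$, with $\bp(A)=\psi(a)$, a.e.\ in the set where $\lambda_1(M)>-\varrho\alpha/2$.
\end{Thm}

\begin{proof}
The first assertion follows from $G$-compactness and Theorem \ref{local}, because $G$-convergence implies $L^2$ convergence of the states.

By Theorem \ref{convex}, $A+\ep(B-A)$ is admissible for every admissible $B$ and $\ep\in[0,1]$. The derivative of $\int_\Omega j(x,u)\,dx$ at $\ep=0$ is $-\int_\Omega M:(B-A)\,dx$. Convexity of $\bp$ then gives
$$\int_\Omega\big(\bp(B)-\bp(A)-M:(B-A)\big)dx\ge0.$$
By localization, $M\in\partial\bp(A)$ a.e., which is \eqref{opt}.

Fix a point where this holds and where $M\ge-\ell I$ with $0\le\ell<\varrho\alpha/2$. Let $\theta$ be optimal for $A$, with mean $\mu$ and variance $\sigma^2$. If $\sigma>0$, then \eqref{vb} gives $\alpha\tr(\mu I-A)\le\sigma^2$. Therefore
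$$-\frac\ell\alpha\sigma^2\le M:(\mu I-A)\le\psi(\mu)-\int\psi\,d\theta\le-\frac\varrho2\sigma^2,$$
which is impossible. So $\theta=\delta_\mu$ and $A=\mu I$.
\end{proof}

\begin{Rem}
For one state, the nonzero eigenvalues of $M$ are among $N^+$ and $-N^-$, where $N^\pm=(|\nabla u||\nabla p|\pm\nabla u\cdot\nabla p)/2$. So $\bp^{\,*}(M)$ is explicit for every convex Lipschitz $\psi$ and every $d$. It is the concave envelope of $r\mapsto\psi^*(N^+-r^2)$ at $\sqrt{N^-}$. The cases $p=u$ and $p=-u$ give the integrands found in \cite{BCM} for the compliance problem and the relaxed energy problem.
\end{Rem}

\begin{Exa}
Let $\psi(s)=\varrho s^2/2$ and $\alpha<a<\beta$. By \eqref{quad}, the derivative of $\bp$ at $aI$ in a direction $B$ is
$$\varrho a\lambda_d(B)+\frac{\varrho\alpha}2\big(d\lambda_d(B)-\tr B\big).$$
Hence
$$\partial\bp(aI)=\Big\{M\ :\ \tr M=\varrho a,\ M\ge-\frac{\varrho\alpha}2I\Big\}.$$
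So the threshold $-\varrho\alpha/2$ is exact in the following sense. Where $\lambda_1(M)$ is above it, the optimal coefficient is scalar. Where $\lambda_1(M)$ is below it, the optimal coefficient is anisotropic or equals $\alpha I$ or $\beta I$. For one state in the plane, the resulting condition $N^-\le\varrho\alpha/2$ agrees with the one given by Wachsmuth's maximum principle \cite{Wac}, which is derived from elliptic inclusions.
\end{Exa}

\end{document}
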